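# Resolution of small defects in the inverse Robin problem: $L^q$-regularization with and without a sign constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how much accuracy a small support can provide in the inverse Robin problem, and whether $L^q$-regularization with $q\in(0,1)$ obtains it. We work in two and three dimensions, with constant conductivity, one flat inaccessible face, a constant reference coefficient, and a reference temperature that stays away from the ambient one on that face. The unknown is a nonnegative perturbation of the reference coefficient, with $H^1$-seminorm at most $M$, supported in $k$ unknown interior balls of radius $r$. For the noise level $\delta=r^p$, the optimal worst-case $L^2$-error is shown to be $(1+o(1))2^{k-1}Mr/p$ as $r\to0$ and $p\to\infty$. The constant comes from a sharp lower bound for the equilibrium density of $k$ intervals of equal length. With an explicit parameter choice, the $H^1$-stabilized $L^q$-model attains this error if its lower box bound equals the reference coefficient. If that bound is smaller, its worst-case error has the exact order $\min\{r,1/\log(1/\delta)\}$, even when both parameters are chosen with knowledge of the true coefficient.

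**Keywords:** Inverse Robin problem, $L^q$-regularization, super-resolution, minimax error, equilibrium measure

**MSC 2010:** 35R30, 65N21, 31A15

## 1 Introduction

This paper concerns the recovery of the Robin coefficient $\gamma$ in the boundary value problem

$$\begin{cases}-\Delta u=f&\text{in }\Omega,\\ \partial_{\mathbf n}u=v&\text{on }\Gamma_c,\\ \partial_{\mathbf n}u+\gamma u=\gamma u_a&\text{on }\Gamma_i,\end{cases}\tag{1.1}$$

from a noisy measurement $g^\delta$ of the solution $u(\gamma)$ on the accessible boundary $\Gamma_c$. In corrosion detection, the true coefficient $\widehat\gamma$ differs from a reference value $\gamma^\dagger$ only on a few small spots of the inaccessible boundary $\Gamma_i$. To exploit this, Sun, Jiao, Jin and Lu [17] used an $L^1$-penalty. With very small supports in mind, Fan, Jiao, Lu and Sun [9] then proposed the functional

$$J_{\lambda,\beta}(\gamma)=\frac12\|u(\gamma)-g^\delta\|_{L^2(\Gamma_c)}^2+\lambda\int_{\Gamma_i}|\gamma-\gamma^\dagger|^q+\frac\beta2|\gamma|_{H^1(\Gamma_i)}^2,\qquad 0<q<1,$$

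and proved that the following problem has a solution.

**Problem 1.1.** Minimize $J_{\lambda,\beta}$ over $\mathcal A=\{\gamma\in H^1(\Gamma_i):\underline\gamma\le\gamma\le\overline\gamma\}$.

We examine the premise of this model. How much more accurately can a coefficient be recovered because its defects are small, and does Problem 1.1 realize the gain?

Under the assumptions listed at the end of this section, we answer both questions for nonnegative defects that are covered by $k$ balls of radius $r$ and satisfy $|\widehat\gamma|_{H^1}\le M$. As $r\to0$ and $\log\delta/\log r\to\infty$, the smallest worst-case $L^2$-error of any method is

$$(1+o(1))\,2^{k-1}M\,\frac{r\log(1/r)}{\log(1/\delta)}.\tag{1.2}$$

Each additional defect thus doubles the worst-case error, and knowing the balls in advance does not reduce it.

Whether Problem 1.1 attains (1.2) is decided by the box constraint, which has a secondary role in [9]. If $\underline\gamma=\gamma^\dagger$, it does so, with parameters depending only on $\delta$. If $\underline\gamma<\gamma^\dagger$, its worst-case error under the best choice of $\lambda$ and $\beta$ is of exact order

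$$\min\Big\{r,\frac1{\log(1/\delta)}\Big\}.\tag{1.3}$$

The trivial guess $\gamma^\dagger$ has an error of order $r$. For small $\varepsilon$ and $r$, reducing this to $\varepsilon r$ therefore needs only $\delta\le r^{C/\varepsilon}$ in the first case, but requires $\delta\le e^{-c/(\varepsilon r)}$ in the second.

Logarithmic stability for Robin coefficients is well known [1, 4, 16], and Lipschitz stability holds for piecewise constant coefficients on a known partition [15]. Ammari, Kang, Kim, Louati and Vogelius [2] locate small corroded parts by means of an asymptotic expansion. That positivity permits super-resolution is known for sparse vectors and point sources [6–8], and Wang, Xu and Tang [19] showed that $\ell^q$-minimization need not outperform $\ell^1$-minimization. In our setting each defect has an unknown profile in an infinite-dimensional class. To our knowledge, (1.2), (1.3) and the inequality for equilibrium measures behind (1.2) are new.

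In Section 2 we linearize the problem exactly and relate the data to moments. Section 3 contains the inequality for equilibrium measures and its consequence for positive measures with close moments. Formula (1.2) is proved in Section 4, and (1.3) in Section 5.

The following assumptions hold throughout.

- $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz polyhedral domain, and $n=d-1$. The set $\Gamma_i\subset\{x_d=0\}$ is an open face with outer normal $-e_d$, identified with a Lipschitz domain in $\mathbb R^n$. The set $\Gamma_c$ is the rest of the boundary.
- The constants $\underline\gamma,\gamma^\dagger,\overline\gamma$ satisfy $0<\underline\gamma\le\gamma^\dagger<\overline\gamma$. Moreover, $f\in C^\infty(\overline\Omega)$, $u_a\in C^\infty(\overline{\Gamma_i})$ and $v\in L^\infty(\Gamma_c)$.
- The function $w=u(\gamma^\dagger)|_{\Gamma_i}-u_a$ satisfies $\inf|w|>0$. It is smooth on the open face, so after changing the signs of all data we may assume $w>0$.

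Fix $k\ge1$, $M>0$ and an open set $\Gamma_0\Subset\Gamma_i$ containing the origin. Let $\mathcal S_r$ consist of all $\gamma\in\mathcal A$ such that $\gamma\ge\gamma^\dagger$, $|\gamma|_{H^1}\le M$, and $\gamma=\gamma^\dagger$ outside a union of $k$ closed balls of radius $r$ in $\Gamma_0$. The balls may overlap. Put

$$\mathcal D_{r,\delta}=\{(\widehat\gamma,g^\delta):\widehat\gamma\in\mathcal S_r,\ \|u(\widehat\gamma)-g^\delta\|_{L^2(\Gamma_c)}\le\delta\},\qquad \ell=\log\frac1\delta,\qquad p=\frac{\ell}{\log(1/r)}.$$

We write $\|\cdot\|_s$ for $L^s$-norms and $\mathbb P_N$ for the real polynomials of degree at most $N$. Constants $c,C>0$ may depend on the fixed data and on $q$, but not on $r$, $\delta$ or $N$. By the Poincaré inequality,

$$\|\widehat\gamma-\gamma^\dagger\|_2\le Cr,\qquad \|\widehat\gamma-\gamma^\dagger\|_1\le Cr^{1+n/2}\qquad(\widehat\gamma\in\mathcal S_r).\tag{1.4}$$

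## 2 Linearization and moments

We use two regularity results on Lipschitz domains, together with the corresponding norm estimates. If $u\in H^1(\Omega)$, $\Delta u\in L^2(\Omega)$ and $\partial_{\mathbf n}u\in L^2(\partial\Omega)$, then $u|_{\partial\Omega}\in H^1(\partial\Omega)$, see [11, Theorem 4.24]. A weak solution of a Robin problem with bounded coefficient, bounded source and boundary datum in $L^s$, $s>d-1$, is bounded [12]. In particular, $w$ and $1/w$ belong to the algebra $X=H^1(\Gamma_i)\cap L^\infty(\Gamma_i)$.

For $\phi\in L^2(\Gamma_i)$, let $Z\phi$ be the harmonic function with

$$\partial_{\mathbf n}Z\phi=0\ \text{ on }\Gamma_c,\qquad \partial_{\mathbf n}Z\phi+\gamma^\dagger Z\phi=\phi\ \text{ on }\Gamma_i.$$

Set $K\phi=Z\phi|_{\Gamma_c}$ and $Tm=w^{-1}Z(wm)|_{\Gamma_i}$. Then $T$ is bounded from $L^2$ to $L^4$ and from $L^4$ to $X$. For $\gamma\in\mathcal A$ define

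$$m(\gamma)=(\gamma-\gamma^\dagger)(u(\gamma)-u_a)/w.$$

Subtracting the equations for $u(\gamma^\dagger)$ and $u(\gamma)$, we find for $m=m(\gamma)$ that

$$u(\gamma)=u(\gamma^\dagger)-Z(wm),\qquad m=(\gamma-\gamma^\dagger)(1-Tm).\tag{2.1}$$

Conversely, if $\gamma\in\mathcal A$ and $m\in L^2$ satisfy the second identity, then $u(\gamma^\dagger)-Z(wm)$ solves (1.1), and hence $m=m(\gamma)$.

We call a sequence in $X$ *small* if it is bounded in $L^\infty$ and tends to zero in $L^2$. Sequence indices will be suppressed.

**Lemma 2.1.** *(i) If $\gamma\in\mathcal A$ and $\gamma-\gamma^\dagger$ is small, then $m(\gamma)$ is small.*

*(ii) If $m$ is small, then $Tm\to0$ in $X$, so that $\gamma=\gamma^\dagger+m/(1-Tm)$ is eventually defined and $\gamma-\gamma^\dagger$ is small. If one of $m$ and $\gamma-\gamma^\dagger$ is bounded in $X$, their difference tends to zero in $X$.*

*(iii) For two sequences as in (i), $\|m(\gamma_1)-m(\gamma_2)\|_2=(1+o(1))\|\gamma_1-\gamma_2\|_2$.*

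*Proof.* The functions $u(\gamma)$ are bounded in $H^1(\Omega)$, so their traces are bounded in $L^4$. Hence $Tm(\gamma)$ is bounded in $X$, and (2.1) gives (i). Small sequences tend to zero in $L^4$, which gives (ii). Part (iii) follows from Hölder's inequality and the identity

$$m_1-m_2=(\gamma_1-\gamma_2)(1-Tm_1)-(\gamma_2-\gamma^\dagger)T(m_1-m_2).\qquad\square$$

The first part of the next lemma is the familiar reduction of a Cauchy problem to a moment problem, compare [5].

**Lemma 2.2.** *There are $C,C_0,\rho_0>0$ such that the following hold for $\phi\in L^2(\Gamma_i)$ and $N\ge0$.*

*(i) For all $P\in\mathbb P_N$, we have $|\int_{\Gamma_i}P\phi|\le C^{N+1}\|P\|_{L^2(\Gamma_i)}\|K\phi\|_2$.*

*(ii) If $\phi$ is supported in $\{|x|\le\rho\}$, $\rho\le\rho_0$, and is orthogonal to $\mathbb P_N$, then $\|K\phi\|_2\le(C_0\rho)^{N+1}\|\phi\|_1$.*

*Proof.* (i) With $\Delta'$ the Laplacian of $\mathbb R^n$, the polynomial

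$$H=\sum_{j\ge0}\Big(\frac{x_d^{2j}}{(2j)!}+\gamma^\dagger\frac{x_d^{2j+1}}{(2j+1)!}\Big)(-\Delta')^jP$$

is harmonic. On $\Gamma_i$ it satisfies $H=P$ and $\partial_{\mathbf n}H+\gamma^\dagger H=0$. Green's formula gives $\int_{\Gamma_i}P\phi=\int_{\Gamma_c}K\phi\,\partial_{\mathbf n}H$.

Let $[P]$ be the sum of the moduli of the coefficients of $P$. Expansion in Legendre polynomials on a cube in $\Gamma_i$ shows that $[P]\le C^{N+1}\|P\|_{L^2(\Gamma_i)}$. Also $[(\Delta')^jP]\le(2j)!\binom N{2j}[P]$. Thus $|\nabla H|\le C^{N+1}\|P\|_{L^2(\Gamma_i)}$ on $\overline\Omega$.

(ii) Let $\|h\|_{L^2(\Gamma_c)}=1$. Then $\int_{\Gamma_c}hK\phi=\int_{\Gamma_i}\phi U$, where $U$ is harmonic, $\partial_{\mathbf n}U=h$ on $\Gamma_c$, $\partial_dU=\gamma^\dagger U$ on $\Gamma_i$, and $\|U\|_{H^1(\Omega)}\le C$.

The harmonic function $\partial_dU-\gamma^\dagger U$ vanishes on $\Gamma_i$, so it extends by reflection to a fixed ball about the origin. We recover $U(\cdot,0)$ from it by integrating in $x_d$ from a fixed interior level. The interior estimates for harmonic functions then show that $U(\cdot,0)$ is holomorphic and bounded by $C$ in a fixed complex neighbourhood of the origin. Subtracting its Taylor polynomial of degree $N$ proves the claim. $\square$

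## 3 Equilibrium measure of several intervals

Let $E=\bigcup_{j=1}^l[a_j,b_j]$ with $a_1<b_1<\dots<a_l<b_l$. Denote by $\mu_E$ its equilibrium measure, by $\omega_E$ the density of $\mu_E$, and by

$$G_E(z)=\int\log|z-t|\,d\mu_E(t)-\log\operatorname{cap}E$$

its Green function. We recall some classical facts [13, 14, 18]. In the interior of $E$ one has $\pi\omega_E(x)=\partial_yG_E(x+i0)$. For any $c_j\in(b_j,a_{j+1})$, the function

$$\Psi(z)=\prod_{j=1}^{l-1}(z-c_j)\Big/\prod_{j=1}^l\sqrt{(z-a_j)(z-b_j)},\qquad\Psi(z)\sim1/z\ \text{ at }\infty,\tag{3.1}$$

is the Cauchy transform of the probability measure $\pi^{-1}|\Psi(t)|\,dt$ on $E$. The logarithmic potential of this measure is continuous, and it is constant on each component of $E$. One choice of the $c_j$ gives $\mu_E$.

If $F\subset E$, then $\mu_E|_F\le\mu_F$. If $F$ is a union of components of $E$, balayage gives

$$\omega_E(x)=\omega_F(x)-\int_{E\setminus F}h_F(x,t)\,d\mu_E(t)\qquad(x\in\operatorname{int}F).\tag{3.2}$$

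Here $h_F(\cdot,z)$ is the density of the harmonic measure of $\overline{\mathbb C}\setminus F$ at $z$, so that $h_F(x,\infty)=\omega_F(x)$. For $I=[-1,1]$ and real $t\notin I$,

$$\pi\omega_I(x)=(1-x^2)^{-1/2},\qquad h_I(x,t)=\omega_I(x)\frac{\sqrt{t^2-1}}{|t-x|}.\tag{3.3}$$

Let $\mathcal E_k$ be the family of unions of $k$ closed intervals of length $2$, which may overlap.

**Theorem 3.1.** *Every $E\in\mathcal E_k$ satisfies $\pi\omega_E\ge2^{1-k}$ in its interior. For each $\eta>0$ there is an $E\in\mathcal E_k$, with $k$ components one of which is $[-1,1]$, such that $\pi\omega_E(0)<(1+\eta)2^{1-k}$.*

*Proof.* Proceeding from left to right, we can cover $E$ by at most $k$ intervals of length $2$ with disjoint interiors. This can only lower the density. Touching intervals are limits of disjoint ones, and the equilibrium measures converge weakly because the capacities converge. We may therefore assume that $E$ consists of disjoint intervals $I_1<\dots<I_k$.

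*Step 1: $k\le2$.* The case $k=1$ is (3.3). If $E=[-b,-a]\cup[a,b]$ with $b-a=2$, then

$$\pi\omega_E(x)=\frac{|x|}{\sqrt{(x^2-a^2)(b^2-x^2)}}=\frac{|x|}{\sqrt{4x^2-(x^2-ab)^2}}\ge\frac12.$$

*Step 2: points of an outermost interval.* Let $k\ge3$, $x\in\operatorname{int}I_1$, $F=E\setminus I_k$ and $h=h_F(x,\cdot)$. The function $h$ is positive and harmonic off $F$, vanishes on $F\setminus\{x\}$, and is $O(|z-x|^{-1})$ near $x$. We claim that

$$h(t)\le h(\infty)\qquad\text{for }t>\max F.\tag{3.4}$$

Let $z\mapsto z^*$ be the reflection in the vertical line that exchanges $I_1$ and $I_2$. In the part of $\mathbb C\setminus F$ to the right of this line, $h(z^*)-h(z)$ is harmonic and bounded below. Its lower limits at finite boundary points are nonnegative. Hence $h(t^*)\ge h(t)$. Note that $t^*<\min F$.

The function $\zeta\mapsto h(x+1/\zeta)$ is subharmonic in $\mathbb C$, grows at most linearly, and has its Riesz measure $\nu$ on the real line, away from $0$. By Hadamard's representation [10, Chapter 4], it differs by an affine function from

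$$\int\big(\log|1-\zeta/s|+\operatorname{Re}\zeta/s\big)\,d\nu(s).$$

It is therefore concave on every real interval disjoint from $\operatorname{supp}\nu$. The points $1/(t^*-x)<0<1/(t-x)$ lie in one such interval. Thus $h(\infty)\ge\min\{h(t^*),h(t)\}=h(t)$, which is (3.4).

Since $\mu_E(I_k)\le\mu_{I_1\cup I_k}(I_k)=1/2$, formulas (3.2) and (3.4) give $\omega_E(x)\ge\omega_F(x)/2$. Induction proves the bound on $I_1$, and symmetry proves it on $I_k$.

*Step 3: the remaining points.* Write $E=A\cup I\cup B$, where $I=[-1,1]$, the set $A$ consists of $k_1\ge1$ intervals to its left, and $B$ consists of $k_2\ge1$ intervals to its right. Put

$$\Phi_A(z)=\sqrt{z^2-1}\int\frac{d\mu_{A\cup I}(t)}{z-t},\qquad\Phi_B(z)=\sqrt{z^2-1}\int\frac{d\mu_{I\cup B}(t)}{z-t}.$$

By (3.1), $\Phi_A$ is holomorphic off $A$, positive on $[-1,\infty)$, and equal to $\omega_{A\cup I}/\omega_I$ on $(-1,1)$. By (3.2), (3.3) and analytic continuation,

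$$\Phi_A(z)=1-\int_A\frac{\sqrt{t^2-1}}{z-t}\,d\mu_{A\cup I}(t).$$

So $\Phi_A$ increases on $[-1,\infty)$. Likewise $\Phi_B$ is positive and decreases on $(-\infty,1]$.

The function $\Psi=\Phi_A\Phi_B/\sqrt{z^2-1}$ has the form (3.1) for $E$. Let

$$U(z)=\frac1\pi\int_E\log|z-t|\,|\Psi(t)|\,dt+\text{const},\qquad U=0\ \text{ on }I.$$

Almost everywhere on $(1,\infty)$ we have $U'=\Phi_AG_{I\cup B}'$. For $t\in B$, integration by parts yields

$$U(t)=-\int_1^tG_{I\cup B}(s)\,\Phi_A'(s)\,ds\le0.$$

In the same way $U\le0$ on $A$. The maximum principle in $\overline{\mathbb C}\setminus E$ gives $U\le G_E$. Both functions vanish on $I$, so we may compare their normal derivatives there:

$$\pi\omega_E(x)\ge\frac{\Phi_A(x)\Phi_B(x)}{\sqrt{1-x^2}}\qquad(-1<x<1).$$

For $x\ge0$ we have $\Phi_A(x)\ge\Phi_A(0)$, and Step 2 gives

$$\pi\omega_E(x)\ge\pi\omega_{A\cup I}(0)\cdot\pi\omega_{I\cup B}(x)\ge2^{-k_1}2^{-k_2}=2^{1-k}.$$

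The case $x\le0$ is symmetric.

*Step 4: sharpness.* Fix $F$ with $0\in\operatorname{int}F$, and let $E=F\cup I_D$ with $I_D=[D-1,D+1]$ and $D\to\infty$. Integrating $G_E=0$ against $\mu_F$ and against $\mu_{I_D}$, we get

$$\mu_E(I_D)\log D+O(1)=\log\operatorname{cap}E=\mu_E(F)\log D+O(1).$$

Hence $\mu_E(I_D)\to1/2$, and (3.2) shows that $\omega_E(0)\to\omega_F(0)/2$. Start from $[-1,1]$ and repeat this $k-1$ times. $\square$

**Corollary 3.2.** *For each $\theta\in(0,1)$ there is a $y\in(0,1]$ such that $G_E(x+iy)\ge\theta2^{1-k}y$ for all $x\in\mathbb R$ and all $E\in\mathcal E_k$.*

*Proof.* The function $x\mapsto G_E(x+iy)$ tends to infinity with $|x|$, and its second derivative is negative where $\operatorname{dist}(x,E)>y$. So its minimum is attained at a point $x$ with $\operatorname{dist}(x,E)\le y$.

Let $E'$ be the closed $s$-neighbourhood of $E$ in $\mathbb R$, with $s=y+\sqrt y$. It contains $[x-\sqrt y,x+\sqrt y]$. Theorem 3.1, rescaled to $E'$, gives

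$$G_E(x+iy)\ge G_{E'}(x+iy)=\frac12\int\log\Big(1+\frac{y^2}{(x-t)^2}\Big)d\mu_{E'}(t)\ge\frac{2^{1-k}y}{2\pi(1+s)}\int_{|\tau|\le y^{-1/2}}\log(1+\tau^{-2})\,d\tau.$$

The last integral tends to $2\pi$ as $y\to0$. $\square$

We next need polynomials that realize this growth, uniformly in the positions of the intervals.

**Lemma 3.3.** *Let $E\in\mathcal E_k$, $z=x+iy$ with $y\in(0,1]$, and $N\ge1$. There is a complex polynomial $Q$ of degree at most $N+5\cdot2^k$ such that $Q(z)=1$ and*

$$|Q(t)|\le\frac{C(k,y)\,N^8e^{-NG_E(z)}}{1+|t-x|}\qquad(t\in E).$$

*Proof.* Choose $t_j\in E$ with $\mu_E((-\infty,t_j])=j/N$ for $1\le j\le N$. The distribution functions of $\sum_j\delta_{t_j}$ and $N\mu_E$ differ by at most one. For $t\in E$ put

$$t'=t+iyN^{-2},\qquad\psi(s)=\log\frac{|t'-s|}{|z-s|}.$$

The function $\psi$ vanishes at $\pm\infty$ and, unless it is zero, has at most two critical points. Its total variation is thus at most $4\sup|\psi|\le4\log(1+N^2|t'-z|/y)$. By integration by parts, this also bounds $|\sum_j\psi(t_j)-N\int\psi\,d\mu_E|$. Comparison with a single interval gives $G_E(t')\le C/N$. Consequently

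$$\prod_{j=1}^N\Big|\frac{t-t_j}{z-t_j}\Big|\le CN^8(1+|t-x|)^4e^{-NG_E(z)}.$$

Number the midpoints $x_1,\dots,x_k$ of the intervals so that $D_j=1+|x_j-x|$ is nondecreasing. If $|t-x_l|\le1$, then $|(t-x_j)/(z-x_j)|$ is at most $CD_l$ for $j<l$, at most $C/D_l$ for $j=l$, and at most $C$ for $j>l$. Since $\sum_{j<l}2^{j-1}=2^{l-1}-1$, the second product in

$$Q(t)=\prod_{j=1}^N\frac{t-t_j}{z-t_j}\ \prod_{j=1}^k\Big(\frac{t-x_j}{z-x_j}\Big)^{5\cdot2^{j-1}}$$

has modulus at most $C(1+|t-x|)^{-5}$ on $E$. $\square$

In the following result only one of the two measures has restricted support. The other is controlled through squares of polynomials, as in the Chebyshev–Markov–Stieltjes inequalities and in [6]. We write $\mathcal F\sigma(\xi)=\int e^{-i\xi\cdot x}d\sigma(x)$.

**Theorem 3.4.** *Let $\theta\in(0,1)$ and $E\in\mathcal E_k$. Let $\nu_1,\nu_2$ be finite nonnegative measures on $\mathbb R$ with compact support, where $\operatorname{supp}\nu_1\subset E$ and $\nu_1(\mathbb R)\le1$. Suppose that $\sigma=\nu_2-\nu_1$ satisfies*

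$$\Big|\int P\,d\sigma\Big|\le e^{-N}\max_E|P|\qquad(P\in\mathbb P_N).\tag{3.5}$$

*Then $|\mathcal F\sigma(\xi)|\le Ce^{-cN}$ for $|\xi|\le\theta2^{1-k}N$, where $c,C>0$ depend only on $k$ and $\theta$.*

*Proof.* Since $\nu_2(\mathbb R)\le2$, we may assume that $N$ is large. Take $\theta'\in(\theta,1)$, and let $y$ be given by Corollary 3.2 for $\theta'$. Set

$$\varepsilon=N^{16}e^{-\theta'2^{1-k}yN}\ge e^{-N},\qquad D(x)=1+\operatorname{dist}(x,E).$$

For $z=x+iy$, apply Lemma 3.3 with $\lfloor N/2\rfloor-5\cdot2^k$ in place of $N$. On the real line, $|Q|^2$ belongs to $\mathbb P_N$, and $|Q|^2\le C\varepsilon D(x)^{-2}$ on $E$. Since $Q(z)=1$, the function

$$P(t)=\operatorname{Im}\frac{1-Q(t)^2}{t-z}$$

also belongs to $\mathbb P_N$, and

$$\Big|\frac y{|t-z|^2}-P(t)\Big|\le\frac{|Q(t)|^2}y\qquad(t\in\mathbb R).$$

In particular $|P|\le CD(x)^{-2}$ on $E$. Positivity gives $|\sigma|\le\sigma+2\nu_1$. Applying (3.5) to $P$ and to $|Q|^2$, we obtain

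$$\Big|\int\frac{y\,d\sigma(t)}{(t-x)^2+y^2}\Big|\le\Big|\int P\,d\sigma\Big|+\frac1y\int|Q|^2\,d(\sigma+2\nu_1)\le C\varepsilon D(x)^{-2}.$$

As a function of $x$, the integral on the left has Fourier transform $\pi e^{-y|\xi|}\mathcal F\sigma(\xi)$. Since $\int D^{-2}\le4k$, it follows that $|\mathcal F\sigma(\xi)|\le C\varepsilon e^{y|\xi|}$. This proves the claim because $\theta<\theta'$. $\square$

## 4 $L^q$-regularization with a sign constraint

We choose the parameters by

$$0\le\lambda\le\beta=\delta^2\log(1/\delta).\tag{4.1}$$

This uses no knowledge of $r$, $k$, $M$ or the balls. The choice $\lambda=\beta$ satisfies the rule of [9, Remark 2.2]. Our first lemma holds for any $\underline\gamma\le\gamma^\dagger$.

**Lemma 4.1.** *Consider a sequence with $r,\delta\to0$ and $(\widehat\gamma,g^\delta)\in\mathcal D_{r,\delta}$. Let $\gamma^*$ solve Problem 1.1 with (4.1), and put $m^*=m(\gamma^*)$, $\widehat m=m(\widehat\gamma)$. Then $\gamma^*-\gamma^\dagger$ and $\widehat\gamma-\gamma^\dagger$ are small and bounded in $X$, and*

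$$\|K(w(m^*-\widehat m))\|_2\le C\delta\sqrt\ell,\qquad|m^*-\widehat m|_{H^1}\le M+o(1).$$

*Proof.* From $J_{\lambda,\beta}(\gamma^*)\le J_{\lambda,\beta}(\widehat\gamma)\le C\beta$ we obtain the bound in $X$ and, by (2.1), the first estimate. By (1.4), $\widehat\gamma-\gamma^\dagger$ is small. The forward map is continuous on $\mathcal A$ for the $L^2$-norm, so every $L^2$-limit point $\gamma$ of $\gamma^*$ satisfies $K(wm(\gamma))=0$. Lemma 2.2 (i) gives $m(\gamma)=0$, and (2.1) gives $\gamma=\gamma^\dagger$. By compactness, $\gamma^*-\gamma^\dagger$ is small.

Fix $t\in(0,1)$ and set

$$m_t=(1-t)m^*+t\widehat m,\qquad\gamma_t=\gamma^\dagger+\frac{m_t}{1-Tm_t}.$$

At each point, $\gamma_t$ is a convex combination of $\gamma^*$ and $\widehat\gamma$, with weights proportional to $(1-t)(1-Tm^*)$ and $t(1-T\widehat m)$. Hence $\gamma_t\in\mathcal A$ and $u(\gamma_t)=(1-t)u(\gamma^*)+tu(\widehat\gamma)$.

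The fidelity term of $\gamma_t$ therefore exceeds that of $\gamma^*$ by at most $\delta^2/2=o(\beta)$. Its $L^q$-term is $o(\beta)$, since $\gamma_t-\gamma^\dagger$ is small. Minimality and Lemma 2.1 (ii) yield

$$|\gamma^*|_{H^1}^2\le|\gamma_t|_{H^1}^2+o(1)=|\gamma^*+t(\widehat\gamma-\gamma^*)|_{H^1}^2+o(1).$$

As $t$ is arbitrarily small, $\liminf\int\nabla\gamma^*\cdot\nabla(\widehat\gamma-\gamma^*)\ge0$. Thus $|\widehat\gamma-\gamma^*|_{H^1}^2\le|\widehat\gamma|_{H^1}^2+o(1)$, and Lemma 2.1 (ii) gives the second estimate. $\square$

**Theorem 4.2.** *Let $r\to0$ and $p=\log\delta/\log r\to\infty$, at arbitrary relative speeds.*

*(i) Suppose that $\underline\gamma=\gamma^\dagger$ and that (4.1) holds. Then, uniformly over $\mathcal D_{r,\delta}$, every solution $\gamma^*$ of Problem 1.1 satisfies*

$$\|\gamma^*-\widehat\gamma\|_2\le(1+o(1))\,2^{k-1}Mr/p.$$

*(ii) Every map $\mathcal R:L^2(\Gamma_c)\to L^2(\Gamma_i)$, possibly depending on $r$ and $\delta$, satisfies*

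$$\sup_{\mathcal D_{r,\delta}}\|\mathcal R(g^\delta)-\widehat\gamma\|_2\ge(1-o(1))\,2^{k-1}Mr/p.$$

*This remains true if $\mathcal R$ is also given the $k$ balls.*

*Proof.* (i) It suffices to consider an arbitrary sequence as in Lemma 4.1 with $p\to\infty$. Fix $\theta\in(0,1)$ and put

$$N=\lfloor\theta p\rfloor,\qquad\Lambda=\theta2^{1-k}N/r,\qquad\phi=w(m^*-\widehat m),$$

with $\phi$ extended by zero to $\mathbb R^n$. By (2.1) and the sign constraint, $m^*$ and $\widehat m$ are eventually nonnegative. By (1.4), $\|w\widehat m\|_1\le b_r:=Cr^{1+n/2}$.

For a unit vector $e\in\mathbb R^n$, let $\nu_1$ and $\nu_2$ be the images of $b_r^{-1}w\widehat m\,dx$ and $b_r^{-1}wm^*dx$ under $x\mapsto e\cdot x/r$. Then $\nu_1$ is supported in the image $E\in\mathcal E_k$ of the balls. If $P\in\mathbb P_N$ and $|P|\le1$ on $E$, Chebyshev's growth estimate gives $|P(e\cdot x/r)|\le(C/r)^N$ on $\Gamma_i$. Since $\delta=r^p$ and $\ell\le p/r$, Lemmas 2.2 (i) and 4.1 show that eventually

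$$\Big|\int P\,d(\nu_2-\nu_1)\Big|\le Cb_r^{-1}(C/r)^N\delta\sqrt\ell\le C^{N+1}\sqrt p\;r^{(1-\theta)p-3}\le e^{-N}.$$

Theorem 3.4 applies for every $e$. It gives

$$|\mathcal F\phi(\xi)|\le Cb_re^{-cN}\qquad(|\xi|\le\Lambda).$$

The choice $P=1$ also gives $\|\phi\|_1\le3b_r$. For fixed $\psi\in C_c^\infty(\Gamma_i)$, we convolve with the rapidly decreasing function $\mathcal F\psi$ and use $\Lambda\ge N$ to obtain

$$|\mathcal F(\psi\phi)(\xi)|\le C_\psi b_rN^{-4}\qquad(|\xi|\le\theta\Lambda).\tag{4.2}$$

Choose $\chi\in C_c^\infty(\Gamma_i)$ with $0\le\chi\le1$ and $\chi=1$ on $\Gamma_0$. Then

$$\|(1-\chi)wm^*\|_1=\mathcal F\phi(0)-\mathcal F(\chi\phi)(0)\le Cb_rN^{-4}.$$

Nash's inequality $\|h\|_2\le C\|h\|_{H^1}^{n/(n+2)}\|h\|_1^{2/(n+2)}$ on $\Gamma_i$ turns this into

$$\|(1-\chi)(m^*-\widehat m)\|_2\le CrN^{-2}.$$

Next, Plancherel's identity and (4.2) with $\psi=\chi/w$ give

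$$\|\chi(m^*-\widehat m)\|_2^2\le C\Lambda^nb_r^2N^{-8}+(\theta\Lambda)^{-2}|\chi(m^*-\widehat m)|_{H^1}^2.$$

The first term is at most $Cr^2N^{-6}$. The seminorm is at most $M+o(1)$ by Lemma 4.1, since $m^*-\widehat m\to0$ in $L^2$. With Lemma 2.1 (iii) we conclude that

$$\|\gamma^*-\widehat\gamma\|_2\le(1+o(1))\,\theta^{-3}2^{k-1}Mr/p.$$

Now let $\theta\to1$.

(ii) Fix $\eta\in(0,1)$, and take $E$ from the second part of Theorem 3.1. By reflection, $G_E$ is smooth up to $(-1,1)$ from either side. So there is an $a\in(0,1)$ such that

$$G_E(z)\le(1+\eta)2^{1-k}|\operatorname{Im}z|\qquad(|z|\le a).$$

Put $\kappa=(1+2\eta)2^{1-k}$ and $\varphi(t)=(a^2-t^2)_+^6$. The Bernstein–Walsh inequality states that $|P|\le e^{NG_E}\max_E|P|$ for $P\in\mathbb P_N$. We move the path of integration from $[-a,a]$ to the upper semicircle, on which $|a^2-z^2|=2a\operatorname{Im}z$. This gives

$$\Big|\int P(t)\varphi(t)e^{i\kappa Nt}\,dt\Big|\le CN^{-7}\max_E|P|\qquad(P\in\mathbb P_N).\tag{4.3}$$

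Let $b(t)=\operatorname{dist}(t,\mathbb R\setminus E)$. There is a unique $R\in\mathbb P_N$ such that

$$f_N(t)=\varphi(t)\cos(\kappa Nt)-b(t)R(t)$$

is orthogonal to $\mathbb P_N$. By Markov's inequality, $\max_E|R'|\le N^2\max_E|R|$. Hence $|R|\ge\frac12\max_E|R|$ on a subinterval of $E$ of length $1/(2N^2)$. Together with (4.3), this yields

$$cN^{-4}\max_E|R|^2\le\int bR^2=\int R(t)\varphi(t)\cos(\kappa Nt)\,dt\le CN^{-7}\max_E|R|.$$

Thus $R=O(N^{-3})$ and $R'=O(N^{-1})$ on $E$. It follows that

$$|f_N|\le C_1b,\qquad\|f_N\|_2\to\|\varphi\|_2/\sqrt2,\qquad\|f_N'\|_2=(1+o(1))\kappa N\|f_N\|_2.$$

Set $F_\pm=C_1b\pm f_N$ if $n=1$, and $F_\pm(t,s)=(C_1b(t)\pm f_N(t))(\eta-|s|)_+$ if $n=2$. These functions are nonnegative, uniformly bounded, and supported in $k$ fixed balls of radius $1+\eta$. Their difference is orthogonal to $\mathbb P_N$, and

$$\|\nabla F_\pm\|_2=(1+o(1))\,\kappa N\,\tfrac12\|F_+-F_-\|_2.$$

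Now take $N=\lceil(1+\eta)p\rceil$ and $\rho=r/(1+\eta)$, and define

$$m_\pm(x)=\tau\,\frac{w(0)}{w(x)}\,F_\pm(x/\rho),\qquad\text{where }\ \tau\rho^{n/2-1}\max_\pm\|\nabla F_\pm\|_2=(1-\eta)M.$$

Then $m_\pm\to0$ uniformly and $|m_\pm|_{H^1}\le(1-\eta)M+o(1)$. The coefficients $\gamma_\pm$ given by Lemma 2.1 (ii) eventually belong to $\mathcal S_r$, with the same balls. By Lemma 2.2 (ii), for small $r$,

$$\|u(\gamma_+)-u(\gamma_-)\|_{L^2(\Gamma_c)}\le(Cr)^N\le r^p=\delta.$$

So $g^\delta=u(\gamma_+)|_{\Gamma_c}$ is admissible for both coefficients. For one of them the error of $\mathcal R$ is at least

$$\tfrac12\|\gamma_+-\gamma_-\|_2=(1+o(1))\frac{(1-\eta)M\rho}{\kappa N},$$

where we used Lemma 2.1 (iii). Letting $\eta\to0$ completes the proof. $\square$

**Remark 4.3.** The configurations that approach the constant $2^{k-1}$ are hierarchical. The defects lie on a line, and each is much farther from the first than all the preceding ones. Each then halves the highest frequency that can be recovered inside the first defect. Note also that (4.1) allows $\lambda=0$, so the $L^q$-term is not needed to attain the optimal error.

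## 5 $L^q$-regularization without a sign constraint

In this section $\underline\gamma<\gamma^\dagger$, while the true defect is still nonnegative. We show that a change in its shape can be hidden from the data by a few faint defects of both signs. These come from a smoothed form of the interpolation formula of M. Riesz.

**Lemma 5.1.** *Let $\rho_1>0$. For each $N\ge1$ there are finitely many $t_j\in[-\rho_1,\rho_1]$ and $c_j\in\mathbb R$ such that*

$$P'(0)=\sum_jc_jP(t_j)\quad(P\in\mathbb P_N),\qquad\sum_j|c_j|^q\le C(q,\rho_1)N^q.$$

*Proof.* Let $\zeta\in C_c^\infty(-2,2)$ be real, even and equal to one on $[-1,1]$. Put $D(\vartheta)=\sum_l\zeta(l/N)e^{il\vartheta}$ and $\vartheta_j=\pi j/(2N)$ for $-2N<j\le2N$. The quadrature with these nodes is exact below degree $4N$. Hence every trigonometric polynomial $\Theta$ of degree at most $N$ satisfies

$$\Theta(\vartheta)=\frac1{4N}\sum_j\Theta(\vartheta_j)D(\vartheta-\vartheta_j).$$

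Differentiating at zero with $\Theta(\vartheta)=P(\rho_1\sin\vartheta)$, we obtain the formula with $t_j=\rho_1\sin\vartheta_j$ and $c_j=D'(-\vartheta_j)/(4N\rho_1)$. By Poisson summation, $|c_j|\le C_sN(1+|j|)^{-s}$ for every $s$. Take $s>1/q$. $\square$

We call a compactly supported Lipschitz function $W\ge0$ on $\mathbb R^n$ *dominated* if there is a compactly supported Lipschitz function $V$ with

$$\int V=\int W,\qquad\int|V|^q<\int|W|^q,\qquad\int|\nabla V|^2<\int|\nabla W|^2.\tag{5.1}$$

The dilation $V\mapsto s^{-n}V(\cdot/s)$ preserves the first integral and multiplies the other two by $s^{n(1-q)}$ and $s^{-n-2}$. So a nonzero $W$ is dominated unless it minimizes

$$\Big(\int|W|^q\Big)^{n+2}\Big(\int|\nabla W|^2\Big)^{n(1-q)}$$

for its value of $\int W$. In other words, only extremals of a Gagliardo–Nirenberg inequality are excluded.

For example, the sum $W$ of two disjoint translates of a nonzero bump $U\ge0$ is dominated by $V=2s^{-n}U(\cdot/s)$ with $s=2^{1/(n+1)}$. This preference of such energies for merging small droplets is known from [3].

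**Theorem 5.2.** *Let $\underline\gamma<\gamma^\dagger$, and let $W$ be dominated. There is a $c>0$ with the following property. Suppose that $0<a,\delta\le c$, that $0<\rho\le c/\log(1/\delta)$, and that $\widehat\gamma=\gamma^\dagger+aW(\cdot/\rho)$. Then there are data with $\|g^\delta-u(\widehat\gamma)\|_{L^2(\Gamma_c)}\le\delta$ such that, for all $\lambda,\beta>0$, every solution of Problem 1.1 satisfies*

$$\|\gamma^*-\widehat\gamma\|_2\ge c\,\|\widehat\gamma-\gamma^\dagger\|_2.$$

*Proof.* Suppose not. Then there is a sequence with $a,\delta,\rho\ell\to0$ along which, for any admissible data, some minimizers have relative error tending to zero. Put $N=\lceil\ell\rceil$, so that $\rho N\to0$.

Write $\phi^\sharp(y)=\phi(\rho y)/a$ and $Y=H^1(\mathbb R^n)\cap L^\infty(\mathbb R^n)$. Since $n\le2$, we have

$$\|(h\phi)^\sharp\|_Y\le C\|h\|_X\|\phi^\sharp\|_Y\tag{5.2}$$

whenever $h,\phi\in X$ and $\phi$ has compact support in $\Gamma_i$. Let $\widehat m=m(\widehat\gamma)$. By Lemma 2.1, (5.2) and the smoothness of $w$, we have $(w\widehat m)^\sharp\to w(0)W$ in $Y$.

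Take $V$ as in (5.1). There are numbers $s\to w(0)$ such that

$$\sigma=w\widehat m-saV(\cdot/\rho)$$

has integral zero. The functions $\sigma^\sharp$ are bounded in $Y$ and supported in a fixed cube. Hence $\sigma^\sharp=\operatorname{div}S$, where the components $S_l$ have the same two properties. Indeed, for $n=1$ take the primitive. For $n=2$, fix a smooth bump $\zeta$ of integral one, put $\bar\sigma(y_2)=\int\sigma^\sharp\,dy_1$, and take

$$S_1=\int_{-\infty}^{y_1}\big(\sigma^\sharp(t,y_2)-\zeta(t)\bar\sigma(y_2)\big)\,dt,\qquad S_2=\zeta(y_1)\int_{-\infty}^{y_2}\bar\sigma(t)\,dt.$$

Fix $\rho_1$ so small that $\{|x|\le2\rho_1\}\subset\Gamma_0$, $2\rho_1\le\rho_0$ and $2C_0\rho_1\le1/e$. With the nodes and weights of Lemma 5.1, define

$$\tau(x)=-a\rho\sum_{l=1}^n\sum_jc_j\,S_l\Big(\frac{x-t_je_l}\rho\Big).$$

Since $\sum|c_j|\le(\sum|c_j|^q)^{1/q}$ and $|\cdot|^q$ is subadditive,

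$$\|\tau^\sharp\|_Y\le C\rho N\to0,\qquad\int|\tau^\sharp|^q\le C(\rho N)^q\to0.\tag{5.3}$$

For $P\in\mathbb P_N$, Lemma 5.1 gives

$$\int\tau P=-a\rho\sum_l\int S_l(x/\rho)\,\partial_lP(x)\,dx=\int\sigma P.$$

Eventually $\sigma-\tau$ is supported in $\{|x|\le2\rho_1\}$ and has $L^1$-norm at most one. By Lemma 2.2 (ii), $\|K(\sigma-\tau)\|_2\le e^{-N}\le\delta$.

Now put

$$\widetilde m=\frac{saV(\cdot/\rho)+\tau}w,\qquad\widetilde\gamma=\gamma^\dagger+\frac{\widetilde m}{1-T\widetilde m}.$$

Then $\widetilde m\to0$ uniformly. Because $\underline\gamma<\gamma^\dagger<\overline\gamma$, we eventually have $\widetilde\gamma\in\mathcal A$. Since $w(\widehat m-\widetilde m)=\sigma-\tau$, the data $g^\delta=u(\widetilde\gamma)|_{\Gamma_c}$ are admissible. By (5.2), (5.3) and Lemma 2.1 (ii), the profile $\widetilde V=(\widetilde\gamma-\gamma^\dagger)^\sharp$ satisfies

$$\int|\widetilde V|^q\to\int|V|^q,\qquad\int|\nabla\widetilde V|^2\to\int|\nabla V|^2.$$

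The fidelity term of $\widetilde\gamma$ is zero. So, whatever $\lambda$ and $\beta$ are, at least one of the two penalty terms of a minimizer $\gamma^*$ is no larger than that of $\widetilde\gamma$. For $W^*=(\gamma^*-\gamma^\dagger)^\sharp$, defined on $\Gamma_i/\rho$, this means that

$$\int|W^*|^q\le\int|\widetilde V|^q\qquad\text{or}\qquad\int|\nabla W^*|^2\le\int|\nabla\widetilde V|^2.$$

By assumption we can choose the minimizers so that $W^*\to W$ in $L^2$. Along a subsequence, the same alternative holds throughout. Fatou's lemma in the first case, and weak lower semicontinuity in the second, contradict (5.1). $\square$

**Theorem 5.3.** *Let $\underline\gamma<\gamma^\dagger$ and $q\in(0,1)$. For all sufficiently small $r$ and $\delta$,*

$$c\min\Big\{r,\frac1\ell\Big\}\le\sup_{\mathcal D_{r,\delta}}\ \inf_{\lambda,\beta>0}\ \inf_{\gamma^*}\|\gamma^*-\widehat\gamma\|_2\le C\min\Big\{r,\frac1\ell\Big\},$$

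*where $\gamma^*$ runs over the solutions of Problem 1.1.*

*Proof.* Take a dominated $W$ supported in the unit ball. Put $\rho=c_1\min\{r,1/\ell\}$ and $a=c_1\rho^{1-n/2}$, with $c_1$ small. Then $\widehat\gamma=\gamma^\dagger+aW(\cdot/\rho)$ belongs to $\mathcal S_r$, and $\|\widehat\gamma-\gamma^\dagger\|_2=c_1\rho\|W\|_2$. Theorem 5.2 gives the lower bound.

For the upper bound, first let $\lambda\to\infty$. Comparison with $\gamma^\dagger$ and the box constraint show that $\gamma^*\to\gamma^\dagger$ in $L^2$. By (1.4), the infimum is at most $Cr$.

Next take $\lambda=\beta=\delta^2\ell$, and consider any sequence as in Lemma 4.1. Then $\phi=w(m^*-\widehat m)$ is bounded in $H^1(\Gamma_i)$. Let $P$ be its $L^2$-projection onto $\mathbb P_N$. Jackson's estimate gives $\|\phi-P\|_2\le C/N$. Since $\|P\|_2^2=\int P\phi$, Lemma 2.2 (i) gives $\|P\|_2\le C^{N+1}\delta\sqrt\ell$. With $N=\lfloor c_2\ell\rfloor$ and $c_2$ small, we obtain $\|\phi\|_2\le C/\ell$. By Lemma 2.1 (iii), $\|\gamma^*-\widehat\gamma\|_2\le C/\ell$. The sequence was arbitrary, so this bound is uniform for small $r$ and $\delta$. $\square$

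## 6 Conclusion

Under the assumptions of Section 1, we determined the asymptotically optimal worst-case error for $k$ small nonnegative defects, including its constant $2^{k-1}$. The $L^q$-model attains this error when its lower box bound is the reference coefficient. With a smaller lower bound, the model can misrepresent any dominated profile of small amplitude below the length $c/\log(1/\delta)$, however the parameters are chosen.

These statements concern global minimizers and worst-case noise, so they do not conflict with the good reconstructions reported for particular examples in [9]. The argument of Section 5 uses $q<1$ and makes no claim about the $L^1$-model.
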